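# CRITICAL SMOOTHNESS FOR TRIGONOMETRIC AND POLYNOMIAL LEAST SQUARES ESTIMATORS WITH WELL-CONDITIONED DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares regression with trigonometric polynomials in $d\ge1$ variables, or with Legendre polynomials, is studied for arbitrary designs whose Gram matrix has condition number at most $\kappa$. The largest possible Lebesgue constant in degree $N$ is shown to be $N^{\gamma+o(1)}$. For frequencies in a dilate of any smooth symmetric convex body, $\gamma=\frac{d-1}2+\frac1\pi\arcsin\frac{\kappa-1}{\kappa+1}$. For Legendre polynomials, $\gamma=\frac12+\frac1\pi\arcsin\frac{\kappa-1}{\kappa}$. Regression functions of smoothness above $\gamma$ are estimated with uniform pointwise consistency from all such designs, while below $\gamma$ the estimator can diverge.

*Mathematics Subject Classification*: 62G08, 42B08, 41A10.

*Key words and phrases*: least squares, Gram matrix, Lebesgue constant, Marcinkiewicz–Zygmund inequality, pointwise consistency.

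## 1. Introduction

Consider observations $y_i=f(x_i)+\eta_i$, $i=1,\dots,n$, of a continuous function $f$, with independent errors of mean zero and variance $\sigma^2$. The points $x_i$ may depend on $n$. They are either deterministic, or random and independent of the errors. We fit the data from one of two families of spaces $V_N$.

**(T)** The domain is the torus $\mathbb T^d=[-\pi,\pi]^d$. A convex body $\Omega=-\Omega\subset\mathbb R^d$ is given, and $V_N$ is spanned by $e^{i\langle k,x\rangle}$, $k\in N\Omega\cap\mathbb Z^d$. We put $q=d$. We call $\Omega$ *smooth* if its boundary is $C^\infty$. This includes balls and, for $d=1$, intervals.

**(P)** The domain is $[-1,1]$, and $V_N$ consists of the algebraic polynomials of degree at most $N$. We put $q=2$.

Let $e^N(x)$ be the vector formed by a real basis of $V_N$, orthonormal for Lebesgue measure. Then $|e^N(x)|^2\le CN^q$. A *design* is a finite positive measure $\mu$ on the domain. Its Gram matrix, kernel, least squares projection and Lebesgue constant are
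$$G_\mu=\int e^N(e^N)^T\,d\mu,\qquad K_\mu(x,y)=e^N(x)^TG_\mu^{-1}e^N(y),$$
$$S_\mu f(x)=\int K_\mu(x,y)f(y)\,d\mu(y),\qquad \Lambda(\mu)=\sup_x\int|K_\mu(x,y)|\,d\mu(y).$$
For the empirical measure $\mu_n$ of the $x_i$ we write $G_n=G_{\mu_n}$. The least squares estimator is $\widehat f_N(x)=n^{-1}\sum_iK_{\mu_n}(x,x_i)y_i$. Put $d_N(f)=\inf_{p\in V_N}\|f-p\|_\infty$. Separating variance and bias gives
$$E_\eta(f(x)-\widehat f_N(x))^2\le\frac{C\sigma^2N^q}{n\lambda_{\min}(G_n)}+(1+\Lambda(\mu_n))^2d_N(f)^2.\tag{1}$$

Popiński [9] proved uniform pointwise consistency for random designs with density bounded below. He required a Lipschitz exponent above $1/2$ on the circle and $d_N(f)=o(1/N)$ in case (P), and he pointed to an extension to several variables. His proof bounds $\lambda_{\min}(G_n)$ from below and then uses an inequality of Rafajłowicz [10]. That inequality amounts to (1) with the Cauchy–Schwarz bound $\Lambda(\mu_n)\le C\lambda_{\min}(G_n)^{-1/2}N^{q/2}$.

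We determine exactly how much smoothness is needed when the spectrum of the Gram matrix is under control. For $\kappa>1$, let $\Lambda_N(\kappa)$ be the supremum of $\Lambda(\mu)$ over all designs with $\operatorname{cond}G_\mu=\lambda_{\max}/\lambda_{\min}\le\kappa$. Sections 2 and 3 prove that $\Lambda_N(\kappa)=N^{\gamma(\kappa)+o(1)}$, where
$$\gamma(\kappa)=\begin{cases}\dfrac{d-1}2+\dfrac1\pi\arcsin\dfrac{\kappa-1}{\kappa+1}&\text{in case (T) with }\Omega\text{ smooth},\\[3mm]\dfrac12+\dfrac1\pi\arcsin\dfrac{\kappa-1}{\kappa}&\text{in case (P).}\end{cases}\tag{2}$$
For all other convex $\Omega$, including the cross-polytope mentioned in [9], we obtain an upper bound with exponent strictly below $d/2$. Section 4 shows that $\gamma(\kappa)$ is the critical smoothness for consistency.

Control of the Gram matrix is the usual starting point of later work on least squares. Cohen, Davenport and Leviatan [3] obtain it for random points when $N^q\log n/n$ is small. Gröchenig [5] assumes it, as a Marcinkiewicz–Zygmund inequality, for deterministic points. The pointwise rates of Belloni, Chernozhukov, Chetverikov and Kato [1] contain a Lebesgue factor, which Chen and Christensen [2] bound for splines and wavelets. Maran and Szepesvári [8] study this factor under a change of design. For a fixed density ratio their general bound still has order $N^{q/2}$.

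The closest result known to us concerns orthonormal polynomials on the circle with a weight $1\le w\le T$. For $T>2$, Denisov [4] shows that their uniform norms can reach order $N^{1/2-CT^{-1/4}}$, and he presents Nazarov's upper bound of order $N^{1/2-c/T}$. These exponents do not match, and the upper bound uses pointwise bounds on $w$, which a discrete design does not have.

Our upper bounds use analytic multipliers with values in a sector, a device that goes back at least to Helson and Szegő [6]. Fractional powers, which drive our trigonometric example, also underlie the examples of [4]. The polynomial example is suggested by the generalized eigenvectors of the Hilbert matrix [11].

We measure smoothness by the condition $d_N(f)=O(N^{-s})$. By Jackson's theorem it holds on the Hölder class $C^s$. In case (T), for non-integer $s$, it characterizes that class.

Throughout, $N$ is large. Positive constants $c,C$ may depend on $\Omega$, $\kappa$ and the exponents in use. They do not depend on $N$, the design, the point $x_0$ or the auxiliary parameter $L$ used below. Dependence on $L$ is written $C_L$.

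## 2. Upper bounds for the Lebesgue constants

In case (P) we substitute $\cos x$ for the variable. Then $V_N$ becomes the space of even trigonometric polynomials of degree at most $N$, $\mu$ becomes a symmetric measure on $\mathbb T$, and $d=1$. Put $v=1$ in case (T) and $v=|\sin x|$ in case (P), and let
$$v_N=v+1/N,\qquad\|g\|^2=\int|g|^2v\,dx.$$
Here $dx$ is normalized Lebesgue measure. For $x\in\mathbb T^d$, $|x|$ denotes the distance to $0$. Note that
$$v_N(x+y)\le(1+N|y|)\,v_N(x).\tag{3}$$

Multiplying $\mu$ by a constant does not change $S_\mu$, so we assume
$$\|p\|^2\le\int|p|^2\,d\mu\le\kappa\|p\|^2,\qquad p\in V_N.\tag{4}$$
Fix $x_0$ and let $u=K_\mu(x_0,\cdot)$. This function is real, and $\|u\|^2\le u(x_0)\le CN^{q/2}\|u\|$. Thus
$$\int pu\,d\mu=p(x_0)\quad(p\in V_N),\qquad\|u\|\le CN^{q/2}.\tag{5}$$

For $\zeta\in C_c^\infty(\mathbb R^d)$, let $M_\zeta$ multiply the $k$th Fourier coefficient by $\zeta(k/N)$. Then
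$$M_\zeta g(x)=\int_{\mathbb R^d}\check\zeta(y)\,g(x-y/N)\,dy\tag{6}$$
with a Schwartz function $\check\zeta$. In particular, the commutator of $M_\zeta$ with multiplication by a fixed $t$-Hölder function has norm $O(N^{-t})$ on $L^2(dx)$.

Let $0<t<1/2$. Suppose that $\Theta$ is analytic in the unit disc, continuous on its closure and Lipschitz on the circle, with $\operatorname{Re}\Theta\ge0$. The Fejér mean $\varphi$ of order $m$ of $\Theta^t$ is a polynomial in $z$ of degree at most $m$. On the circle it satisfies
$$|\arg\varphi|\le\pi t/2,\qquad|\varphi-\Theta^t|\le Cm^{-t},\qquad|\varphi(z)-\varphi(z')|\le C|z-z'|^t.\tag{7}$$
The first inequality holds because the Fejér kernel is positive and the sector is convex.

**LEMMA 2.1.** *Assume (4), and let $g$ be a trigonometric polynomial of degree at most $BN$. Then*
$$\int|g|\,d\mu\le C\kappa\int|g|v_N\,dx,\qquad\int|g|v_N\,dx\le C\int|g|v\,dx,$$
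*where $C$ depends only on $B$ and $\Omega$.*

*Proof.* Let $F$ be a product Fejér kernel of order $\lfloor cN\rfloor$, scaled so that $F(0)=1$. Apply (4) to $F(\cdot-x)$ in case (T) and to $F(\cdot-x)+F(\cdot+x)$ in case (P). By (3), the ball of radius $1/N$ about $x$ has $\mu$-measure at most $C\kappa N^{-d}v_N(x)$. Writing $g=M_\zeta g$ for a suitable $\zeta$ and using (6) and (3) gives the first inequality.

The second needs proof only in case (P). There $\|g\|_\infty\le CN\int|g|$, so the set $\{v<c/N\}$ carries at most half of $\int|g|$. Hence $\int|g|\le CN\int|g|v$. ∎

**LEMMA 2.2.** *In case (T) let $\Omega$ be smooth, and let $\kappa\tan^2(\pi t/2)<1$. Then $\||x-x_0|^tu\|\le CN^{d/2-t}$.*

*Proof.* By translation, assume $x_0=0$. Write $\Omega=\{Q\le0\}$, where $Q\in C^\infty(\mathbb R^d)$ and $\nabla Q\ne0$ on $\{Q=0\}$. Let $L$ be a large integer. For $\nu\in\{-L,\dots,L\}^d$ put
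$$g_\nu=L^{-1}\langle\nu,\nabla Q\rangle-Q.$$
These functions have two properties.

(a) If $\xi\in\Omega$, $\pm g_\nu(\xi)\ge1/L$ and $0\le s\le c_0/L$, then $\xi\mp s\nu/L$ lies in $\Omega$, and $\pm g_\nu>0$ at that point. Here $c_0>0$ depends only on $Q$.

Indeed, the $g_\nu$ are uniformly Lipschitz near $\Omega$, and Taylor's formula gives
$$Q(\xi\mp s\nu/L)\le(1\mp s)Q(\xi)\mp sg_\nu(\xi)+Cs^2.$$

(b) For each $\xi\in2\Omega$, the proportion of $\nu$ with $|g_\nu(\xi)|\le2/L$ is at most $C/L$.

Indeed, $|Q|+|\nabla Q|\ge c$ on $2\Omega$. If $|\nabla Q(\xi)|$ is below a small constant, there are no such $\nu$. Otherwise, a unit step in a suitable coordinate of $\nu$ changes $g_\nu(\xi)$ by a fixed amount of modulus at least $c/L$.

Choose $\zeta_\nu\in C_c^\infty$ with values in $[0,1]$, equal to $1$ on $\Omega\cap\{|g_\nu|\le1/L\}$ and supported in $2\Omega\cap\{|g_\nu|\le2/L\}$. Decompose
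$$u=u_-+u_0+u_+,$$
where $u_0=M_{\zeta_\nu}u$, and $u_\pm$ is the part of $u-u_0$ with frequencies satisfying $\pm g_\nu(k/N)>0$.

Take $\varphi$ from (7) with $\Theta=1-z$ and $m=\lfloor c_0N/(2L^2)\rfloor$, evaluated at $z_\nu=e^{i\langle\nu,x\rangle}$. Set
$$a=\varphi u_-,\qquad b=\overline\varphi u_+,\qquad p=\varphi^2u_-+\overline\varphi^{\,2}u_+.$$
By (a), all three belong to $V_N$, and $a,b$ have disjoint spectra. Since $\operatorname{Re}\varphi^2\ge|\varphi|^2\cos\pi t$, we have pointwise
$$\begin{aligned}\operatorname{Re}\big[\overline{(u_-+u_+)}\,p\big]&=(|u_-|^2+|u_+|^2)\operatorname{Re}\varphi^2+2\operatorname{Re}(a\overline b)\\&\ge\cos^2(\pi t/2)\,|a+b|^2-\sin^2(\pi t/2)\,|a-b|^2.\end{aligned}$$
Integrate against $\mu$, applying the lower bound in (4) to $a+b$ and the upper bound to $a-b$. Using (5) and Lemma 2.1, we obtain
$$\big(\cos^2\tfrac{\pi t}2-\kappa\sin^2\tfrac{\pi t}2\big)(\|a\|^2+\|b\|^2)\le|p(0)|+\int|u_0p|\,d\mu\le|p(0)|+C\|\varphi u_0\|(\|a\|+\|b\|).$$
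The coefficient on the left is positive. Moreover, $|p(0)|\le Cm^{-2t}N^{d/2}\|u\|\le C_LN^{d-2t}$. Consequently
$$\|\varphi u\|\le\|a\|+\|b\|+\|\varphi u_0\|\le C\|\varphi u_0\|+C_LN^{d/2-t}.$$

We remove $u_0$ by averaging over directions. Let $\omega(x)=\min(1,L|x|)^t$, so that $|1-z_\nu|^t\le C\omega$. By (7) and the commutator bound,
$$\||1-z_\nu|^tu\|\le C\|M_{\zeta_\nu}(\omega u)\|+C_LN^{d/2-t}.\tag{8}$$

The average of $|1-z_\nu|^2$ over $\nu$ is $2-2\prod_jD_L(x_j)$, where $D_L$ is the Dirichlet kernel scaled so that $D_L(0)=1$. This is at least $c\min(1,L|x|)^2$. Together with $|1-z_\nu|\le C\min(1,L|x|)$, it shows that the average of $|1-z_\nu|^{2t}$ is at least $c\omega^2$.

Square (8) and average. Parseval's identity and (b) give
$$\|\omega u\|^2\le CL^{-1}\|\omega u\|^2+C_LN^{d-2t}.$$
Fixing $L$ large enough completes the proof. ∎

**LEMMA 2.3.** *In case (T), for any symmetric convex body $\Omega$, the conclusion of Lemma 2.2 holds with $t=c_\Omega\kappa^{-1/2}$, where $c_\Omega>0$ depends only on $\Omega$.*

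*Proof.* Again let $x_0=0$. In this proof $C_0$ denotes constants depending only on $\Omega$.

By convexity and compactness, there are a finite smooth partition of unity $(\zeta_j)$ on $\Omega$, open convex cones $\Gamma_j$ and $c_0>0$ such that
$$(\Omega\cap\operatorname{supp}\zeta_j)+(\Gamma_j\cap\{|\xi|\le c_0\})\subset\Omega.$$
In each $\Gamma_j$ choose finitely many lattice vectors $\nu_{jl}$ generating the group $\mathbb Z^d$. Put
$$\rho_j(x)=\Big(\sum_l(1-e^{i\langle\nu_{jl},x\rangle})^{1/2}\Big)^{2t}.$$
This is a bounded analytic function of the variables $e^{i\langle\nu_{jl},x\rangle}$, so its spectrum lies in $\Gamma_j\cup\{0\}$. The summands have arguments in $[-\pi/4,\pi/4]$, so their sum has modulus comparable to $|x|^{1/2}$. With $\omega=|x|^t$, it follows that $|\rho_j-\omega|\le C_0t\omega$.

Let $\varphi_j=M_\zeta\rho_j$, where $\zeta(0)=1$ and $\zeta$ is supported in $\{|\xi|\le c_0/2\}$. By (6),
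$$\varphi_j=\omega+\varepsilon_j,\qquad|\varepsilon_j|\le C_0t\omega+CN^{-t}.$$
Put $u_j=M_{\zeta_j}u$. Then $a=\sum\varphi_ju_j$ and $p=\sum\varphi_j^2u_j$ lie in $V_N$, and
$$|a|^2-u\operatorname{Re}p=\Big|\sum\varepsilon_ju_j\Big|^2-u\operatorname{Re}\sum\varepsilon_j^2u_j.$$
We have $\|\omega u_j\|\le\|\omega u\|+CN^{d/2-t}$ and $|p(0)|\le CN^{d-2t}$. Applying Lemma 2.1 to the left side of the identity, and using (4) and (5), gives
$$\|a\|^2\le C_0\kappa t^2\|\omega u\|^2+CN^{d-2t}.$$
On the other hand, $\|a-\omega u\|\le C_0t\|\omega u\|+CN^{d/2-t}$. The assertion follows when $\kappa t^2$ is small enough. ∎

In case (P), condition (4) controls only even polynomials, whereas the analogue of $a-b$ is odd. This changes the exponent.

**LEMMA 2.4.** *In case (P), let $x_0\in[0,\pi]$ and $(2\kappa-1)\tan^2(\pi t/2)<1$. Then $\big\|\,||x|-x_0|^tu\big\|\le CN^{1-t}$.*

*Proof.* By reflection, assume $x_0\le\pi/2$. Write $\Delta(x)=||x|-x_0|$ and $R=N^{1-t}$. Define $\Theta$ by
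$$\frac1{\Theta(z)}=\frac1{1-ze^{ix_0}}+\frac1{1-ze^{-ix_0}}+\frac1{1-(1-x_0/2)z}.$$
Each term has positive real part in the disc. At $z=e^{ix}$, the sum is $O(1/\Delta)$ and its derivative is $O(1/\Delta^2)$.

The sum also has modulus at least $c/\Delta$. To see this, note that the first two terms add up to $1+i\sin x/(\cos x_0-\cos x)$. For $x_0<x\le\pi$, the imaginary part of the third term has the same sign. For $0\le x<x_0$, the third term has both real part and modulus comparable to $1/x_0$.

Thus $|\Theta|\asymp\Delta$, and $\Theta$ is Lipschitz on the circle, uniformly in $x_0$. Take $\varphi=X+iY$ from (7), with $m=\lfloor N/8\rfloor$. Its coefficients are real, so $X$ is even and $Y$ is odd. Therefore
$$|Y|\le X\tan(\pi t/2),\qquad|Y|\le Cv^t,\qquad X\ge c\Delta^t-CN^{-t}.\tag{9}$$

Choose a real odd $\tau\in C_c^\infty$ with $|\tau|\le1$ and $\tau=1$ on $[1/2,1]$. The operator $H=-iM_\tau$ is a real antisymmetric contraction on $L^2(dx)$. By (3) and (6) it is bounded on $L^2(v_N)$. Put $\widetilde u=Hu$, and
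$$a=Xu+Y\widetilde u,\qquad p=(X^2-Y^2)u+2XY\widetilde u.$$
These are the real parts of $\varphi(u-i\widetilde u)$ and $\varphi^2(u-i\widetilde u)$. The function $u-i\widetilde u$ has real coefficients and spectrum in $[-N,N/2]$, so $a,p\in V_N$. Also
$$up=a^2-Y^2(u^2+\widetilde u^2),\qquad|p(x_0)|\le CN^{-2t}\|u\|_\infty\le CR^2.\tag{10}$$

Let $g=iY(u+i\widetilde u)$. For integers $j\in[N/8,N/4]$, we have $\operatorname{Re}(e^{-ijx}g)\in V_N$. The average of $2(\operatorname{Re}e^{-ijx}g)^2$ over these $j$ is
$$|g|^2+\operatorname{Re}(g^2D),\qquad|D|\le C\min(1,1/(Nv)),$$
where $D$ is the average of $e^{-2ijx}$. By (9), $Y^2|D|\le CN^{-2t}$. Hence (4) and Lemma 2.1 give
$$\int|g|^2\,d\mu\le\kappa\|g\|^2+CR^2.$$
Integrating the identity in (10) now yields
$$\|Xu+Y\widetilde u\|^2\le\kappa\|Yu\|^2+\kappa\|Y\widetilde u\|^2+CR^2.\tag{11}$$

By (7) and (9),
$$|(Y\sqrt v)(x)-(Y\sqrt v)(x-y)|\le C|y|^t(v(x)+|y|)^{1/2},$$
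$$|(XYv)(x)-(XYv)(x-y)|\le C|y|^t(X(x)+|y|^t)(v(x)+|y|).$$
Insert these in (6), and use (3) and the second part of Lemma 2.1. The first bound lets us commute the contraction $H$ with $Y\sqrt v$, giving
$$\|Y\widetilde u\|\le\|Yu\|+CR.$$
The second, with the antisymmetry of $H$, gives
$$2\Big|\int XYv\,u\widetilde u\,dx\Big|=\Big|\int u\,[XYv,H]u\,dx\Big|\le CR(\|Xu\|+R).$$
Expanding (11), we arrive at
$$\|Xu\|^2-(2\kappa-1)\|Yu\|^2\le CR(\|Xu\|+R).$$
By the hypothesis and (9), $\|Xu\|\le CR$, and then $\|\Delta^tu\|\le CR$. ∎

Lemma 2.1 gives $\int|u|\,d\mu\le C\int|u|v\,dx$. Since $t<1/2$, the reciprocals of the weights in Lemmas 2.2–2.4 have uniformly bounded $L^2$ norms. The Cauchy–Schwarz inequality therefore gives $\Lambda(\mu)\le CN^{q/2-t}$ in each case.

The restrictions on $t$ in Lemmas 2.2 and 2.4 are equivalent to $\cos\pi t>(\kappa-1)/(\kappa+1)$ and $\cos\pi t>(\kappa-1)/\kappa$, respectively. We have proved the following.

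**THEOREM 2.1.** *In case (P), and in case (T) with smooth $\Omega$,*
$$\Lambda_N(\kappa)=O(N^{\gamma(\kappa)+\varepsilon})\quad\text{for every }\varepsilon>0.$$
*In case (T) with an arbitrary symmetric convex body, $\Lambda_N(\kappa)=O(N^{d/2-c_\Omega/\sqrt\kappa})$.*

## 3. Lower bounds and the exact exponent

In the next two lemmas $\Omega$ is smooth, and $h(y)=\max_{\xi\in\Omega}\langle y,\xi\rangle$ is its support function.

The boundary of $\Omega$ contains an open set of positive Gaussian curvature. Choose a symmetric probability measure on $\partial\Omega$ whose density is smooth and compactly supported in a pair of such sets. Let $\mathcal J$ be its Fourier transform. Stationary phase [7, Theorem 7.7.14] gives
$$\mathcal J(y)=A(y)\cos\vartheta(y)+O(|y|^{-(d+1)/2}),\qquad\vartheta=h-(d-1)\pi/4.\tag{12}$$
Here $A\ge0$ is smooth away from $0$, homogeneous of degree $-(d-1)/2$, and supported on the normal directions to the support of the measure. For $d=1$ we simply have $\mathcal J=\cos h$.

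Choose $\omega_1$ smooth away from $0$ and homogeneous of degree $0$, with values in $[0,1]$ and equal to $1$ on $\operatorname{supp}A$. We can arrange that $h$ is smooth on a conic neighbourhood of $\operatorname{supp}\omega_1\setminus\{0\}$. Finally, fix a real even Schwartz function $\Psi$ such that $\widehat\Psi=1$ on $2\Omega$ and $\widehat\Psi$ is supported in the interior of $3\Omega$.

**LEMMA 3.1.** *If $g$ is supported in $\operatorname{supp}\omega_1$, $j\ge3$ and $p\in\{2,\infty\}$, then*
$$\|\Psi*(ge^{ijh})\|_p\le C\big(\|\nabla g\|_p+j\|g/|y|\|_p\big).$$

*Proof.* Wherever $g(y)\ne0$, we have $\nabla h(y)\in\partial\Omega$ and so $\widehat\Psi(j\nabla h(y))=0$. Inside the convolution integral we may therefore subtract $g(y)e^{ijh(y)-ij\langle z,\nabla h(y)\rangle}$ from $g(y-z)e^{ijh(y-z)}$. By the homogeneity of $h$, the difference is at most
$$|g(y-z)-g(y)|+Cj|g(y)||z|^2/|y|.$$
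Integrate against $|\Psi(z)|$ and apply Minkowski's inequality. ∎

**LEMMA 3.2.** *In case (T), let $0<\beta<1/2$ and $\sin\pi\beta<(\kappa-1)/(\kappa+1)$. There is $\kappa_1<\kappa$ such that, for every large $N$, some design satisfies*
$$\operatorname{cond}G_\mu\le\kappa_1,\qquad c\,dx\le\mu\le C\,dx,\qquad\int|K_\mu(0,x)|\,dx\ge cN^{(d-1)/2+\beta}.$$

*Proof.* Put
$$\delta=\frac{\kappa-1}{\kappa+1},\qquad\lambda=\cos\pi\beta,\qquad\alpha=\frac{d-1}2+\beta.$$
Then $1-\lambda\le\sin\pi\beta<\delta$. Fix $\varepsilon>0$ so small that $k:=\sin\pi\beta+4\varepsilon<\delta$ and $\{h\le2\varepsilon\}\subset(-1,1)^d$.

*Step 1: an amplitude.* Choose a nonzero even $\zeta\in C_c^\infty(-1,1)$ with $\zeta\ge0$ and $\widehat\zeta\ge0$. Let $\xi$ be a random variable with density proportional to $s^{\beta-1}\zeta(s)$ on $(0,1)$, and let $a_0(r)=Ee^{-ir\xi}$. This is a positive multiple of the convolution of $(ir)^{-\beta}$ with $\widehat\zeta$. Therefore
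$$|\arg a_0|\le\pi\beta/2,\qquad|a_0(r)|\asymp(1+|r|)^{-\beta},\qquad|a_0'|\le C|a_0|.$$
By Plancherel's theorem, $a_0'\in L^2(\mathbb R)$.

Let $L$ be large, $M=L^{d+2}$ and $N\ge M/\varepsilon$. Set
$$S=\xi/M+1/N,\qquad a(r)=Ee^{-irS}=e^{-ir/N}a_0(r/M),\qquad b=\lambda-a/\overline a.$$
Since $|\lambda-e^{i\phi}|\le\sin\pi\beta$ for $|\phi|\le\pi\beta$, we have $|b|\le k$ on $[0,2\varepsilon N]$. Also $|b'|\le2|a'/a|\le C/L$.

*Step 2: the design.* For $y\in\mathbb R^d$ write $r=h(y)$, and define
$$\omega=\omega_1(y)\min\Big(\frac rL,\,1,\,\Big(2-\frac r{\varepsilon N}\Big)_+\Big),$$
$$W=(1-\omega)\lambda+\omega\big(1+2\operatorname{Re}(b(r)e^{2i\vartheta})\big).$$
Let $w_0(x)=W(Nx)$ on $[-\pi,\pi]^d$, extended periodically. This function need not be positive, but only its integrals against $V_{2N}$ will matter.

Put $Z_\pm=\pm be^{2i\vartheta}/\delta$. Then $\delta\pm(W-1)=P_\pm-R_\pm$, where
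$$P_\pm=(1-\omega)(\delta\pm(\lambda-1))+\omega\delta\operatorname{Re}\frac{1+Z_\pm}{1-Z_\pm},\qquad R_\pm=2\delta\operatorname{Re}\sum_{j\ge2}\omega Z_\pm^j.$$
On the support of $\omega$ we have $|Z_\pm|\le k/\delta<1$, so $c\le P_\pm\le C$. Furthermore, $|\nabla\omega|+\omega/|y|\le C/L$. Applying Lemma 3.1 term by term gives $\|\Psi*R_\pm\|_\infty\le C/L$.

This bound persists after extending $R_\pm$ with period $2\pi N$, since the copies are bounded and separated by distances of order $N$. Convolution with $\Psi$ does not alter frequencies in $2\Omega$. Thus, for large $L$, each function $\delta\pm(w_0-1)$ has the same integrals against $V_{2N}$ as a function $w_\pm$ with $c/2\le w_\pm\le C$.

Take $d\mu=(1-\delta+w_+)\,dx$. It has the same integrals against $V_{2N}$ as $w_0\,dx$. The spectrum of $G_\mu$ therefore lies in $[1-\delta+c/2,\,1+\delta-c/2]$. This proves the first two assertions.

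*Step 3: testing the kernel.* Let $u=K_\mu(0,\cdot)$, and define
$$\psi_\pm(y)=E\big[(1\pm S)^{(d-1)/2}\mathcal J((1\pm S)y)\big].$$
By (12), up to errors $O(|y|^{-(d+1)/2})$ that are uniform in $L$,
$$\psi_-=A\operatorname{Re}(ae^{i\vartheta}),\qquad\psi_+=A\operatorname{Re}(\overline ae^{i\vartheta}).$$
In particular, $|\psi_\pm(y)|\le C_L|y|^{-\alpha}$ for $|y|\ge1$. Also $\psi_-(0)\ge3/4$ for large $L$.

Choose a Schwartz function $\chi$ with $\chi(0)=1$ and spectrum in $\frac12\Omega$. The spectrum of $\chi(x)\psi_-(Nx)$ lies in $N\Omega$. Its periodization therefore belongs to $V_N$, and has value $\psi_-(0)+O(C_LN^{-\alpha})$ at $0$. The spectrum of $\chi(x)\psi_+(Nx)$ is disjoint from $N\Omega$, so this function is orthogonal to $u$. Keeping the normalization of $dx$ used on the torus, the reproducing property gives, for large $N$,
$$\frac12\le\Big|\int_{\mathbb R^d}\chi(x)u(x)\big[w_0(x)\psi_-(Nx)-\lambda\psi_+(Nx)\big]\,dx\Big|.\tag{13}$$

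We chose $b$ so that $a+b\overline a=\lambda\overline a$. Hence
$$\big(1+2\operatorname{Re}(be^{2i\vartheta})\big)\operatorname{Re}(ae^{i\vartheta})=\lambda\operatorname{Re}(\overline ae^{i\vartheta})+\operatorname{Re}(abe^{3i\vartheta}).$$
Moreover, $|\psi_+-\psi_-|\le CL/M$ for $r\le L$, because $S\le2/M$. The bracket in (13) can consequently be written as $F_1(Nx)+F_2(Nx)+F_3(x)$, where
$$F_1=\operatorname{Re}(ge^{3i\vartheta}),\qquad g=\omega Aab,$$
$$|F_2|\le\frac{CL}M\mathbf 1_{\{r\le L\}}+C\min(1,r/L)\,r^{-(d+1)/2},\qquad|F_3|\le C_LN^{-\alpha}.$$
Here $F_2$ accounts for the remainder on $\{h(x)\le\varepsilon\}$, and $F_3$ for the remainder outside that set.

Integration in polar coordinates gives $\|F_2\|_2+\|g/|y|\|_2\le CL^{-1/2}$. We also have
$$|\nabla g|\le Cr^{-(d-1)/2}\big(|\nabla\omega|+\omega/r+\omega|a'|\big),\qquad\int_0^{2\varepsilon N}|a'|^2\le C/M.$$
Thus $\|\nabla g\|_2\le CL^{-1/2}$, and Lemma 3.1 gives $\|\Psi*F_1\|_2\le CL^{-1/2}$.

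The function $\chi u$ has spectrum in $2N\Omega$, so $F_1$ may be replaced by $\Psi*F_1$ in (13). Its norm in $L^2(\mathbb R^d)$ is at most $CN^{d/2}$, while the substitution $y=Nx$ contributes $N^{-d/2}$. It follows that
$$\frac12\le CL^{-1/2}+C_LN^{-\alpha}\int_{\mathbb T^d}|u|\,dx.$$
Fixing a sufficiently large $L$ finishes the proof. ∎

For case (P) we return to the variable in $[-1,1]$ and to ordinary Lebesgue measure.

**LEMMA 3.3.** *In case (P), let $0<\beta<1/2$ and $\sin\pi\beta<(\kappa-1)/\kappa$. There is $\kappa_1<\kappa$ such that, for every large $N$, some design satisfies*
$$\operatorname{cond}G_\mu\le\kappa_1,\qquad G_\mu\le I,\qquad\mu\ge dx/\kappa,\qquad\int|K_\mu(1,x)|\,dx\ge cN^{1/2+\beta}.$$

*Proof.* Choose $\sin\pi\beta<k_1<k<k_2<1-1/\kappa$. Put $\rho(s)=1-e^{-2s}$. On polynomials of degree at most $2N$ define
$$\mathcal B(p)=k\int_{L/N}^\infty\rho(s)e^{-(2N+1)s}p(\cosh s)\,ds.$$
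Let $e_j=\sqrt{j+1/2}\,P_j$ be the orthonormal Legendre polynomials. Laplace's integral [12, §4.8] reads
$$P_j(\cosh s)=\frac{e^{js}}\pi\int_0^\pi\big(1-\rho(s)\sin^2(\phi/2)\big)^j\,d\phi.$$
It shows that the functions $g_j(s)=\sqrt{\pi\rho(s)}\,e^{-js}e_j(\cosh s)$ are positive and uniformly bounded, and tend to $1$ as $j\rho(s)\to\infty$.

Consider the positive semidefinite matrix with positive entries
$$B_{ij}=\mathcal B(e_{N-i}e_{N-j})=\frac k\pi\int_{L/N}^\infty g_{N-i}g_{N-j}\,e^{-(i+j+1)s}\,ds,\qquad0\le i,j\le N.$$
We compare it with $H_{ij}=1/(\pi(i+j+1))$, which has norm at most $1$ on $\ell^2$ by Hilbert's inequality.

For $i,j\le N/2$, we have $B_{ij}\le(k+o(1))H_{ij}$ as $L\to\infty$, uniformly for $N\ge L$. All other entries are at most $Ce^{-L/2}/N$. For $i,j\le N/L^2$, the lower limit of integration costs only a factor $e^{-O(1/L)}$. We may therefore fix $L$ so that, for large $N$,
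$$\|B\|\le k_2,\qquad B_{ij}\ge k_1H_{ij}\quad(i,j\le M:=N/L^2).\tag{14}$$

By Lukács' theorem [12, §1.21], a polynomial of degree at most $2N$ that is nonnegative on $[-1,1]$ equals $p_1^2+(1-x^2)p_2^2$, with $\deg p_1\le N$ and $\deg p_2<N$. We have
$$\mathcal B(p_1^2)\le k_2\int p_1^2\,dx,\qquad\mathcal B((1-x^2)p_2^2)\le0.$$
Thus $p\mapsto(1-1/\kappa)\int p\,dx-\mathcal B(p)$ is a positive functional. By the Riesz extension theorem it is represented by a positive measure on $[-1,1]$. Adding $dx/\kappa$ gives a design $\mu$ with $G_\mu=I-B$, and we take $\kappa_1=1/(1-k_2)$.

Write $u=K_\mu(1,\cdot)=\sum_iU_ie_{N-i}$. Then
$$U=(I-B)^{-1}\mathbf e,\qquad\mathbf e_i=\sqrt{N-i+1/2}.$$
The Neumann series shows that $(I-B)^{-1}$ has nonnegative entries. All vector inequalities below are entrywise.

For $0<\tau<1$, comparison with a beta integral gives
$$\sum_{j\ge0}H_{ij}(j+1)^{-\tau}\sim\frac{(i+1)^{-\tau}}{\sin\pi\tau}\qquad(i\to\infty).$$
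Since $\sin\pi\beta<k_1<1$, the nonzero sequence
$$\phi_j=\big((j+1)^{-\beta}-J(j+1)^{-1/2}\big)_+$$
satisfies $k_1H\phi\ge\phi$ for a sufficiently large fixed $J$. Indeed, for large $i$ this follows from the asymptotic formula, and for the remaining $i$ we have $\phi_i=0$.

Let $\phi^M$ be its truncation to $j\le M$. As $\sum_{j>M}H_{ij}\phi_j\le CM^{-\beta}$, (14) gives
$$(I-B)\phi^M\le CN^{-1/2-\beta}\mathbf e.$$
Hence $U\ge cN^{1/2+\beta}\phi^M$. Taking a fixed $i$ with $\phi_i>0$, we get
$$U_0\ge B_{0i}U_i\ge cN^{1/2+\beta}.$$

Finally, the function $\sin((N+1)\arccos x)$ is bounded by $1$ and orthogonal to all polynomials of degree below $N$. Its inner product with $e_N$ equals $\frac\pi2\sqrt{N+1/2}\binom{2N}N4^{-N}\ge c$. Therefore $\int|u|\,dx\ge cU_0$. ∎

The designs in Lemmas 3.2 and 3.3 dominate a fixed multiple of Lebesgue measure. Their Lebesgue constants therefore obey the same lower bounds as the integrals in those lemmas. Letting $\beta$ increase to its limiting value and using Theorem 2.1, we obtain the main result.

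**THEOREM 3.1.** *Let $\kappa>1$. In case (P), and in case (T) for every $d\ge1$ and every smooth symmetric convex body $\Omega$,*
$$\lim_{N\to\infty}\frac{\log\Lambda_N(\kappa)}{\log N}=\gamma(\kappa),$$
*with $\gamma(\kappa)$ given by (2).*

## 4. Sufficient and necessary smoothness for uniform pointwise consistency

We work in the cases covered by Theorem 3.1. Since $V_N$ contains the constants, $\lambda_{\max}(G_n)\ge c$. Whenever $\operatorname{cond}G_n\le\kappa$, inequality (1) and Theorem 2.1 therefore give
$$\sup_xE_\eta(f(x)-\widehat f_N(x))^2\le C\sigma^2N^q/n+CN^{2\gamma(\kappa)+\varepsilon}d_N(f)^2$$
for every $\varepsilon>0$. Chebyshev's inequality, applied conditionally on the design, yields the next theorem.

**THEOREM 4.1.** *Suppose that $N=N(n)\to\infty$, $N^q/n\to0$ and $P(\operatorname{cond}G_n\le\kappa)\to1$. If $d_N(f)=O(N^{-s})$ for some $s>\gamma(\kappa)$, then*
$$\sup_xP\big(|\widehat f_{N(n)}(x)-f(x)|>\varepsilon\big)\to0\qquad\text{for every }\varepsilon>0.$$

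To apply this to random designs we use the matrix Chernoff inequality [13]. If the $x_i$ are drawn independently from a probability measure $\mu$ with $\sup_xK_\mu(x,x)\le R$, and $0<\varepsilon<1$, then
$$P\big((1-\varepsilon)G_\mu\le G_n\le(1+\varepsilon)G_\mu\big)\ge1-2\dim V_N\,e^{-n\varepsilon^2/(3R)}.\tag{15}$$
Suppose that the design density satisfies $0<c\le\varrho\le D$, and that $N\to\infty$ with $N^q\log N/n\to0$. Then Theorem 4.1 gives consistency for every $s>\gamma(D/c)$, with no continuity assumption on $\varrho$.

The threshold in Theorem 4.1 cannot be lowered, even for ordinary unweighted least squares and a single regression function.

**THEOREM 4.2.** *Let $0<s<\gamma(\kappa)$, and let $N(n)\to\infty$ with $N(n)^{q+1}/n\to0$. There exist deterministic $n$-point designs with $\operatorname{cond}G_n\le\kappa$ for all large $n$, a point $x_0$, and a function $f$ with $d_N(f)=O(N^{-s})$, such that $|\widehat f_{N(n)}(x_0)|\to\infty$ in probability along a subsequence.*

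*Proof.* Choose $s'$ with $\max(s,(q-1)/2)<s'<\gamma(\kappa)$. Apply Lemma 3.2 or 3.3 with $\beta=s'-(q-1)/2$, and normalize the resulting $\mu$ to be a probability measure. Let $x_0$ be the point used there, and put $u=K_\mu(x_0,\cdot)$.

First we find a bounded test polynomial, working in the periodic variables of Section 2. Let $J$ be a product Jackson kernel of order $BN$, and set $f_N=J*\operatorname{sign}u$. Then $\|f_N\|_\infty\le1$, and
$$\int|u|\,d\mu-S_\mu f_N(x_0)\le2\int J(y)\int|u(x)-u(x-y)|\,d\mu(x)\,dy.$$
By Lemma 2.1, (3) and (6), the inner integral is at most $CN|y|(1+N|y|)\int|u|v\,dx$. We also have $\int|y|^jJ(y)\,dy\le C(BN)^{-j}$ for $j=1,2$, and $\mu\ge cv\,dx$. The right side is therefore at most $CB^{-1}\int|u|\,d\mu$. Fixing $B$ large gives
$$f_N\in V_{CN},\qquad S_\mu f_N(x_0)\ge cN^{s'}.$$

Next draw $n$ independent points from $\mu$. By (15), with probability tending to $1$ we have $\operatorname{cond}G_n\le\kappa$ and $\|G_n^{-1}\|\le C$. With $r=f_N-S_\mu f_N$,
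$$S_{\mu_n}f_N(x_0)-S_\mu f_N(x_0)=e^N(x_0)^TG_n^{-1}\frac1n\sum_ir(x_i)e^N(x_i).$$
The summands have mean zero and second moment at most $CN^q$. The difference is thus $O_P(N^q/\sqrt n)=o_P(N^{s'})$. For every large $n$ we can consequently fix a realization with
$$\operatorname{cond}G_n\le\kappa,\qquad S_{\mu_n}f_N(x_0)\ge cN^{s'}.\tag{16}$$

Choose $n_j$ increasing so rapidly that, with $N_j=N(n_j)$,
$$f_{N_i}\in V_{N_j}\quad(i<j),\qquad(1+\Lambda(\mu_{n_j}))\sum_{i>j}N_i^{-s}\le N_j^{-s}.$$
Let $f=\sum_jN_j^{-s}f_{N_j}$. Its partial sums show that $d_N(f)=O(N^{-s})$.

At sample size $n_j$, the projection reproduces the terms with $i<j$ exactly. The terms with $i>j$ contribute at most $1$ to the bias. By (16), the $j$th term contributes at least $cN_j^{s'-s}-1$ at $x_0$, which tends to infinity. The variance is $O(N_j^q/n_j)$ and tends to zero. ∎

By (16), Theorem 3.1 remains true when the supremum defining $\Lambda_N(\kappa)$ is restricted to finite designs with equal weights.

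## 5. Conclusions

As $\kappa\to\infty$, the critical smoothness tends to $d/2$ in case (T) and to $1$ in case (P). The exponents $1/2$ and $1$ of [9] are therefore the limiting values of (2) in one variable. Every finite bound on the condition number lowers them. As $\kappa\to1$, formula (2) tends to the classical exponents $(d-1)/2$ for spherical Fourier sums and $1/2$ for Legendre sums.

Good conditioning does not restore the classical behaviour. For example, the stability condition $\|G_n-I\|\le1/2$ of [3] guarantees condition number at most $3$. At that condition number, the critical smoothness for trigonometric regression with smooth $\Omega$ is exactly $(d-1)/2+1/6$.

We have not settled the borderline case $s=\gamma(\kappa)$, or the exact exponent for polytopes in dimension $d\ge2$. The sharpness proved here refers to the class of all designs with a given condition number. We do not claim it for the smaller class of densities with a given ratio $D/c$.
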